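# Graphical Lasso and Thresholding under Random Signs: Equivalence and Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Graphical Lasso (GL) learns a Gaussian graphical model by solving a penalized log-determinant program. Fattahi and Sojoudi showed that, under a gap condition, it reduces to thresholding and has a closed form when the thresholded graph is acyclic. We prove that random edge signs can take the place of acyclicity. On any graph whose vertices have few common neighbors, such as a graph of girth five, and for almost every sign pattern, a gap condition again implies equivalence. The acyclic formula is then asymptotically exact, both entrywise and in operator norm. Individual correlations must be small, but their squares may sum to any constant below one at each vertex, and the formula fails above one. At maximum degree $\Delta$, this permits correlations of order $\Delta^{-1/2}$.

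We use this result to determine the sample complexity of the GL on a random model with $d$ variables, $k$ edges and edge correlations close to $\pm r$. The GL recovers the graph from $(1+\varepsilon)(2\sqrt{\log d}+\sqrt{2\log k})^2/r^2$ samples, and no estimator does so when $1+\varepsilon$ is replaced by $1-\varepsilon$. On these models the GL is therefore information-theoretically optimal, including the leading constant.

## 1 Introduction

Many data sets have far more variables than samples, and their dependence structure can be learned only by exploiting sparsity. For Gaussian data, a standard tool is the Graphical Lasso (GL), which maximizes an $l_1$-penalized likelihood [1, 2]. A much cheaper heuristic keeps the largest entries of the sample covariance matrix.

The two methods always produce the same connected components [3, 4], and in experiments they often produce nearly the same edges [5]. Fattahi and Sojoudi [6] gave conditions for exact equivalence in terms of a maximum-determinant matrix completion. They made these conditions explicit for acyclic graphs, where they also obtained a closed-form solution. Chordal graphs were treated in [7], and the completion was turned into a fast algorithm in [8]. For general graphs, the error bound in [6] is proportional to the number of simple paths between two vertices, which is typically exponentially large. Nevertheless, the formula performed almost as well as the GL in the large experiments of [6], whose models were generated with random signs.

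The statistical theory has a similar gap. The standard recovery guarantee for the GL [9] requires $n\gtrsim\Delta^2\log d$ samples at maximum degree $\Delta$. It also requires an irrepresentability condition and bounds on certain absolute row sums. Neighborhood regression needs only order $\Delta\log d$ samples under its own incoherence condition [10, 11]. Conditional covariance thresholding has been analyzed under walk-summability [12], which limits equal edge weights on a regular graph to order $1/\Delta$. The information-theoretic results of [13, 14] concern the order of the worst-case sample size.

In this paper, we address both gaps by fixing the graph and the magnitudes of its weights and letting only the signs be random.

- We prove equivalence, and the accuracy of the closed form, on graphs with many short cycles and degrees as large as $d/\mathrm{polylog}(d)$. The main condition is $\sum_j r_{ij}^2\le c<1$, so $\sum_j r_{ij}$ may be of order $\sqrt\Delta$.
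- We extend this result to sample covariance matrices, whose entries are dependent. When $\sum_j r_{ij}^2$ is of constant order and the weights are comparable, the GL recovers the graph from $O(\Delta\log d)$ samples. No irrepresentability condition is assumed.
- On random graphs, we show that this sample size is optimal among all estimators, including its leading constant.

Several ingredients have precedents. Random signs were used to analyze the Lasso in [15]. The Lasso and marginal thresholding were compared for linear regression in [16], where a recovery boundary of the same form appears. The formula of [6] is a Bethe approximation (see [17]), and completions with equal positive correlations on graphs of large girth were studied in [18]. Our main new tool is Lemma 2, an entrywise and operator-norm estimate for the inverse of a sparse random matrix. It does not require independent entries, so it applies to the unknown optimizer itself.

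Section 2 formulates the problem, and Section 3 states the results. Section 4 examines examples, and Section 5 concludes. The proofs are given in the Appendix.

**Notations:** The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the operator (or Euclidean) norm, the Frobenius norm and the trace inner product. The diagonal part of $X$ is $\mathrm{diag}(X)$, and its extreme eigenvalues are $\mathrm{eig}_{\max}(X)$ and $\mathrm{eig}_{\min}(X)$. The standard basis vectors are $e_i$.

**Definition 1.** For a graph $\mathcal G$ on $\{1,\dots,d\}$, let $N[i]$ consist of $i$ and its neighbors, and set
$$\Delta=\max_i|N[i]|,\qquad \mu=\max\Big\{1,\ \max_{i\ne j}|N[i]\cap N[j]|\Big\}.$$
Every graph has $\mu\le\Delta$, and graphs of girth at least five have $\mu\le2$.

**Definition 2.** A **completion** of a symmetric matrix on $\mathcal G$ is a symmetric matrix that agrees with it on the diagonal and on the edges. If a positive-definite completion exists, then exactly one has an inverse that vanishes on the non-edges. It is the **maximum-determinant completion** [19].

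## 2 Problem Formulation

Let $\Sigma$ be a sample covariance matrix with positive diagonal part $D$. For $\lambda>0$, the GL is
$$\min_{S\succ0}\ -\log\det S+\mathrm{trace}(\Sigma S)+\lambda\sum_{i\ne j}|S_{ij}|.$$
Its unique solution $S^{\rm opt}$ is characterized by the following conditions on $W=(S^{\rm opt})^{-1}$ [5, 9]:
$$\begin{aligned}
&W_{ii}=\Sigma_{ii},\\
&W_{ij}=\Sigma_{ij}+\lambda\,\mathrm{sign}(S^{\rm opt}_{ij})&&\text{if } i\neq j,\ S^{\rm opt}_{ij}\ne0,\\
&|W_{ij}-\Sigma_{ij}|\le\lambda&&\text{if } S^{\rm opt}_{ij}=0.
\end{aligned}\tag{1}$$

A **signed graph** is a symmetric matrix $\sigma$ with entries in $\{0,\pm1\}$ and zero diagonal. The GL **returns** $\sigma$ if $\mathrm{sign}(S^{\rm opt}_{ij})=-\sigma_{ij}$ for all $i\ne j$. Thresholding returns the signed graph with entries $\mathrm{sign}(\Sigma_{ij})\mathbf 1\{|\Sigma_{ij}|>\lambda\}$.

Following [6], the **normalized residue** $\tilde\Sigma^{\rm res}$ has zero diagonal and off-diagonal entries
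$$\mathrm{sign}(\Sigma_{ij})\,\frac{(|\Sigma_{ij}|-\lambda)_+}{\sqrt{\Sigma_{ii}\Sigma_{jj}}}.$$
The closed form of [6] is $D^{-1/2}A(\tilde\Sigma^{\rm res})D^{-1/2}$, where
$$A(X)_{ii}=1+\sum_j\frac{X_{ij}^2}{1-X_{ij}^2},\qquad A(X)_{ij}=\frac{-X_{ij}}{1-X_{ij}^2}\quad(i\ne j).$$
We also use its quadratic approximation $H(X)=I+\mathrm{diag}(X^2)-X$.

Now fix a graph $\mathcal G$ with $k$ edges and weights $r_{ij}>0$ on the edges. Give the edges independent uniform signs $\sigma_{ij}$. Let $R_{ij}=\sigma_{ij}r_{ij}$ on the edges and $R_{ij}=0$ elsewhere.

Throughout, $c\in(0,1)$, $C_0\ge1$ and $\varepsilon\in(0,1/2)$ are arbitrary constants, and
$$\theta=\max r_{ij},\qquad r_{\min}=\min r_{ij},\qquad \eta=\theta\sqrt\mu,\qquad \gamma=\eta^{1-\varepsilon}\theta.$$
Each result below holds for $d\ge d_0$ and a constant $B$, where $B$ and $d_0$ depend only on $c$, $C_0$ and $\varepsilon$.

## 3 Main Results

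### 3.1 Equivalence and Closed-form Solution

**Theorem 1.** *Suppose that the following conditions hold:*

- ***Condition 1-i:*** $\sum_j r_{ij}^2\le c$ *for every $i$.*
- ***Condition 1-ii:*** $\Delta\theta^2\le C_0$ *and* $\theta\ge d^{-C_0}$.
- ***Condition 1-iii:*** $\eta\le(\log d)^{-B}$.

*With probability at least $1-d^{-10}$, the matrix $I+R$ has a maximum-determinant completion $W$ on $\mathcal G$, and*
$$\max_{\text{non-edges}}|W_{ij}|\le\gamma,\qquad \max_{\text{edges}}|(W^{-1})_{ij}-A(R)_{ij}|\le\gamma,\qquad \|W^{-1}-A(R)\|\le\eta^{1-\varepsilon}.\tag{2}$$
*On this event, let $(\Sigma,\lambda)$ be any pair with $\tilde\Sigma^{\rm res}=R$ and*
$$\big||\Sigma_{ij}|-\lambda\big|>\gamma\sqrt{\Sigma_{ii}\Sigma_{jj}}\qquad\text{for all } i\ne j.\tag{3}$$
*Then $S^{\rm opt}=D^{-1/2}W^{-1}D^{-1/2}$, and the GL and thresholding return the same signed graph.*

Condition 1-i is the main restriction, and Section 4 shows that (2) fails for $c>1$. Condition 1-ii keeps the weights on the scale $\Delta^{-1/2}$ or below.

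Condition 1-iii limits the combined effect of common neighbors. When $\theta$ is of order $\Delta^{-1/2}$, it asks that $\mu/\Delta$ be polylogarithmically small. It holds for *every* graph when $\theta\le\Delta^{-1/2}(\log d)^{-B}$.

For girth at least five, the gap in (3) is $O(\theta^{2-\varepsilon})$. Completed entries of size $\theta^2$ already occur on a path of length two. Thus these graphs obey almost the same bound as trees.

**Sketch of the Proof:** Suppose first that $\Theta=W^{-1}$ is well-conditioned. Strong convexity then limits its response to sign flips. We use this to bound $W$ on pairs of neighborhoods, then on single neighborhoods, and finally on single entries. Averaging over a neighborhood gains a factor $\mu/\Delta$, so $c$ need not be small. The outcome is that $\Theta$ is close to $A(R)$. Since $A(R)$ is well-conditioned for every $c<1$, a continuity argument removes the initial supposition.

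### 3.2 Equivalence for Sampled Data

We next draw $n$ independent samples from $\mathcal N(0,\Sigma_*)$, where
$$\Sigma_*^{-1}=H(R),\tag{4}$$
and let $\Sigma$ be their second-moment matrix. On the negligible event that $H(R)$ is not positive-definite, set $\Sigma_*=I$. Lemma 6 shows that the variances in this model are close to 1 and the edge correlations are close to $R_{ij}$.

For a signed graph $\sigma'$, define
$$\mathrm{mar}(\sigma')=\min\Big\{\min_{\sigma'_{ij}\ne0}(\sigma'_{ij}\Sigma_{ij}-\lambda),\ \min_{i\ne j,\ \sigma'_{ij}=0}(\lambda-|\Sigma_{ij}|)\Big\}.$$
Thresholding returns $\sigma'$ if this margin is positive, and does not if it is negative. The GL obeys the same rule up to $\gamma$.

**Theorem 2.** *Assume Conditions 1-i to 1-iii. Let $\theta^{-2}\log d\le n\le d^{3C_0}$ and $0<\lambda\le r_{\min}$. With probability at least $1-d^{-10}$, the following statements hold for every signed graph $\sigma'$ that differs from $\sigma$ in at most $(\log d)^{C_0}$ pairs:*

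- *If $\mathrm{mar}(\sigma')>\gamma$, then the GL returns $\sigma'$ and $\|D^{1/2}S^{\rm opt}D^{1/2}-A(\tilde\Sigma^{\rm res})\|\le\eta^{1-\varepsilon}$.*
- *If $\mathrm{mar}(\sigma')<-\gamma$, then the GL does not return $\sigma'$.*

Outside this narrow window, the two methods therefore succeed on the same samples. When thresholding makes only a few mistakes, the GL makes the same ones.

### 3.3 Optimal Sample Complexity

Define
$$n_*=\frac{(2\sqrt{\log d}+\sqrt{2\log k})^2}{r_{\min}^2},\qquad \lambda_*=2\sqrt{\frac{\log d}{n_*}}.$$

**Corollary 1.** *Assume Conditions 1-i to 1-iii, $k\ge d$ and $r_{\min}\ge\sqrt\eta\,\theta$. If $(1+\varepsilon)n_*\le n\le d^{3C_0}$ and $\lambda=\lambda_*$, then the GL and thresholding both return $\sigma$ with probability at least $1-\varepsilon$.*

**Theorem 3.** *In model (4), let $\mathcal G$ be uniform among the graphs with $k$ edges, and let all weights equal $r$. Suppose that*
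$$d\le k\le d^2(\log d)^{-B},\qquad d^{-C_0}\le r\le(\log d)^{-B},\qquad 2kr^2/d\le c.$$

- *If $(1+\varepsilon)n_*\le n\le d^{3C_0}$, then the GL with $\lambda=\lambda_*$ returns $\sigma$ with probability at least $1-\varepsilon$.*
- *If $n\le(1-\varepsilon)n_*$, then every estimator, even one that knows $k$ and $r$, outputs $\mathcal G$ with probability at most $\varepsilon$.*

## 4 Case Studies

### 4.1 Case Study on Projective Planes

Let $\mathcal G$ be the incidence graph of a projective plane. It has girth six and is regular of degree $\ell\sim\sqrt{d/2}$. Give every edge the weight $r=\sqrt{c/\ell}$. All three conditions hold for large $d$.

Up to scaling, the precision matrix (4) is $I-a\sigma$ with $a\sqrt\ell=\sqrt c/(1+c)$. As $c$ ranges over $(0,1)$, this covers every value $a\sqrt\ell\in(0,1/2)$. By the semicircle law, $I-a\sigma$ is indefinite with high probability for any fixed larger value than $1/2$. Hence the results cover the whole interior of the positive-definite range.

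Corollary 1 gives recovery from $O(\sqrt d\log d)$ samples. In comparison, $\Delta^2\log d$ is of order $d\log d$. The model is also far from walk-summable, since $a\ell\to\infty$.

### 4.2 Case Study on the Assumptions

Keep the same graph and take $c>1$. The eigenvalues of $R$ follow the semicircle law of variance $c$, and $\|R\|\to2\sqrt c$ in probability. Thus $A(R)$ is still well-conditioned, but
$$\frac1d\,\mathrm{trace}\,A(R)^{-1}\to\frac{1+c-\sqrt{(1+c)^2-4c}}{2c}=\frac1c.$$
Every completion of $I+R$ has normalized trace 1, so (2) fails.

Some assumption on the signs is also necessary. If all signs are positive on an $\ell$-regular graph, then the all-ones vector is an eigenvector of $A(R)$ with eigenvalue $1-\ell r/(1+r)$. The closed form is therefore indefinite once $r>1/(\ell-1)$, whatever the girth.

## 5 Conclusions

For almost every sign pattern, the acyclic theory of the GL extends to graphs with few common neighbors, as long as the edge correlations are small and their squares sum to less than one at each vertex. On random models of this kind, both the GL and thresholding reach the exact threshold for graph recovery. The results are asymptotic, and we have not computed $B$. They do not cover edge correlations of constant size or inputs with many entries inside the gap (3).

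## Appendix

If one of the results failed for every choice of $B$ and $d_0$, there would be a sequence of counterexamples with $d\to\infty$ and $\eta(\log d)^p\to0$ for every $p$. For Theorem 3, both $r$ and $k/d^2$ would decay in this way. It is therefore enough to argue along such sequences. The lemmas use $\Delta,\mu,\theta$ only as upper bounds, and they allow zero weights. We repeatedly use $\theta\le\eta$ and $\Delta\theta^2=O(1)$.

The following conventions, like the continuity argument in Lemma 5, are modeled on proofs of local laws for random matrices [20].

- An event holds **with overwhelming probability** (w.o.p.) if, for each $p$, it fails with probability at most $\exp(-\log^pd)$ for large $d$.
- We write $x\prec y$ if, for each $p$, there is $p'$ such that $\mathbb P(|x|>y\log^{p'}d)\le\exp(-\log^pd)$ for large $d$.
- We write $x\lesssim y$ if $x\le Cy$ for a constant $C$.

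All bounds are uniform in the vertex indices. Put $\zeta=\eta^{1-\varepsilon/2}$, so that $x\prec\zeta$ implies $|x|\le\eta^{1-\varepsilon}$ w.o.p.

Let $P$ set the non-edge entries of a matrix to zero, keeping the diagonal. Let $\mathcal S$ be the space of symmetric matrices fixed by $P$, and let $\Pi_v$ be the coordinate projection onto $N[v]$.

For a finite family of matrices $F=(F_a)$, let $\|F\|_{\mathcal B}$ be the least $b$ such that
$$\sum_a\langle\Gamma,F_a\rangle^2\le b^2\|\Gamma\|_F^2\qquad\text{for all }\Gamma.$$
Then $\|F_a\|_F\le b$. If every $F_a$ lies in $\mathcal S$, then taking $\Gamma=P(xy^\top)$ gives
$$\sum_a(x^\top F_ay)^2\le b^2\sum_l x_l^2\|\Pi_ly\|^2,\qquad \sum_a\|F_ay\|^2\le b^2\Delta\|y\|^2.\tag{5}$$

All random matrices below are functions of $d^{O(1)}$ independent variables $\xi_a$. We write $F^a$ for the value of $F$ after resampling $\xi_a$, and $\partial_aF=F^a-F$.

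A random matrix $F$ is **sign-symmetric** if $UFU$ has the law of $F$ for every diagonal $U$ with entries $\pm1$. Its mean is then diagonal. A symmetric matrix is **$K$-conditioned** if its spectrum lies in $[1/K,K]$. If a matrix is defined and $K$-conditioned w.o.p., we redefine it as $I$ whenever it is not. This preserves sign symmetry, and w.o.p. it changes neither the matrix nor any of its differences.

**Lemma 1.** *Let the dimensions and norm of $F$ be at most $d^{O(1)}$, and let $y\ge d^{-O(1)}$ be deterministic.*

*(a) If $F$ is symmetric and $\|\sum_a(\partial_aF)^2\|\prec y^2$, then $\|F-\mathbb EF\|\prec y$.*

*(b) If $\sum_a\|\partial_aF\|_F^2\prec y^2$, then $\|F-\mathbb EF\|_F\prec y$.*

*(c) If $F$ is scalar and $\sum_a(F-F^a)_+^2\prec y^2$, then $(F-\mathbb EF)_+\prec y$.*

*Proof.* For integers $q\ge1$, Theorem 4.2 of [21] and Jensen's inequality give
$$\mathbb E\,\mathrm{trace}(F-\mathbb EF)^{2q}\le(2q-1)^q\,\mathbb E\,\mathrm{trace}\Big(\sum_a(\partial_aF)^2\Big)^q.$$
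Given $p\ge2$, take $q=\lceil\log^pd\rceil$ and use the hypothesis with exponent $p+2$. The exceptional event contributes negligibly because $F$ is polynomially bounded. Markov's inequality gives (a).

Part (b) follows by applying (a) to $\left(\begin{smallmatrix}0&f\\ f^\top&0\end{smallmatrix}\right)$, where $f$ is the vectorization of $F$. Part (c) follows as (a) did, from the inequality
$$\mathbb E(F-\mathbb EF)_+^{2q}\le(Cq)^q\,\mathbb E\Big(\sum_a(F-F^a)_+^2\Big)^q$$
of [22, Theorem 2]. ∎

**Lemma 2.** *Let $\Theta\in\mathcal S$ be sign-symmetric and $K$-conditioned for a constant $K$, with $\|\partial\Theta\|_{\mathcal B}\prec\theta$. Put $W=\Theta^{-1}$, and let $M=\mathbb EW$ have diagonal entries $m_i$. Define $T_{ij}=W_{ij}+m_im_j\Theta_{ij}$ for $i\ne j$, and $T_{ii}=0$.*

*(a) For all $i,j$, we have $(W-M)_{ij}\prec\theta$ and $T_{ij}\prec\zeta\theta$. Moreover, $\|P(T)\|\prec\zeta$.*

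*(b) Put $D=\mathrm{diag}(W)$ and $\tilde X=D^{-1/2}(P(W)-D)D^{-1/2}$. Then $D^{1/2}\Theta D^{1/2}-H(\tilde X)$ has operator norm $\prec\zeta$ and off-diagonal entries $\prec\zeta\theta$. The same holds with $A$ in place of $H$.*

*Proof.* Write $\delta_a=\partial_a\Theta$, $w_i=We_i$ and $W^\circ=W-M$. The resolvent identity gives
$$\partial_aW=-W^a\delta_aW=-W\delta_aW+W\delta_aW^a\delta_aW=-W\delta_aW-(\partial_aW)\delta_aW.\tag{6}$$

*Step 1: A first bound.* Let $\bar G_{ij}=\mathbf 1\{j\in N[i]\}$ and $V_{ij}=\sum_a(\partial_aW_{ij})^2$. By (5) and (6), $V_{ij}\prec\theta^2\Lambda_{ij}+\Omega_{ij}$, where
$$\Lambda_{ij}=\sum_{l,l'}\bar G_{ll'}W_{il}^2W_{jl'}^2,\qquad \Omega_{ij}=\sum_a\|\delta_aw_i\|^2\|\delta_aw_j\|^2.$$
We have $\Lambda_{ij}\le K^4$ and
$$\sum_i\Omega_{ij}=\sum_a\|\delta_aW\|_F^2\|\delta_aw_j\|^2\prec\theta^4\Delta\lesssim\theta^2.\tag{7}$$
Lemma 1 gives $W^\circ_{ij}\prec\theta$ for all $i,j$. It also gives $\Theta_{ij}\prec\theta$ for $i\ne j$. Hence $T_{ij}\prec\theta$.

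*Step 2: Neighborhoods.* Suppose that $T_{ij}\prec\tau\theta$ for all $i,j$, with a deterministic $\tau\in[\eta,1]$. Put $\omega=\sqrt{\eta\tau}\ge\eta$. We will replace $\tau$ by $\omega$.

Let $\alpha_{ij}=\|\Pi_iW^\circ e_j\|^2$. For fixed $i,j$, put $x_l=(W^\circ_{il})^2$ and $y_l=(W^\circ_{jl})^2$. Separating $M$ from $W$ gives
$$\Lambda_{ij}\lesssim\bar G_{ij}+\alpha_{ij}+\alpha_{ji}+x^\top\bar Gy.$$
Since $\|x\|_1\lesssim1$ and $\|x\|_\infty\prec\theta^2$,
$$\|\bar Gx\|^2\le\mu\|x\|_1^2+\Delta\|x\|^2\prec\mu.$$
The same holds for $y$.

Write $x=x'+x''$, where $x'$ is the restriction of $x$ to $N[i]$, and split $y$ according to $N[j]$. Since $T=W$ on non-edges, $\|x''\|$ and $\|y''\|$ are $\prec\tau\theta$. The terms of $x^\top\bar Gy$ involving $x''$ or $y''$ are therefore $\prec\sqrt\mu\,\tau\theta=\omega^2$. The remaining term satisfies
$$x'^\top\bar Gy'\prec\theta^4\sum_{l\in N[i]}|N[l]\cap N[j]|\le2\theta^4\Delta\mu\lesssim\eta^2.$$
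Thus
$$V_{ij}\prec\theta^2(\bar G_{ij}+\alpha_{ij}+\alpha_{ji}+\omega^2)+\Omega_{ij}.\tag{8}$$

For every vector $z$, counting common neighbors gives
$$\sum_{l\in N[v]}\|\Pi_lz\|^2\le\mu\|z\|^2+\Delta z_v^2.\tag{9}$$
In particular, $\sum_{i\in N[v]}\alpha_{ij}\prec\mu$ for all $v,j$. Summing (8) over $i\in N[u]$ and $j\in N[v]$ gives a total that is $\prec\theta^2(\Delta\mu+\Delta^2\omega^2+\Delta)\lesssim\Delta\omega^2$. By Lemma 1(b),
$$\|\Pi_uW^\circ\Pi_v\|_F^2\prec\Delta\omega^2\qquad\text{for all }u,v.$$

Next fix $j\ne v$ and sum (8) over $i\in N[v]$ only. Now $\sum_i\bar G_{ij}\le\mu$, and $\sum_i\alpha_{ji}=\|\Pi_jW^\circ\Pi_v\|_F^2$ has just been bounded. Using (7) and then Lemma 1(b), we obtain
$$\sum_a\|\Pi_v(\partial_aW)e_j\|^2\prec\omega^2,\qquad \alpha_{vj}\prec\omega^2\qquad(v\ne j).\tag{10}$$
For $v=j$, both quantities are $\prec1$, by (5), (6) and $\|W^\circ\|\lesssim1$.

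*Step 3: Entries.* Let $x$ be any vector and put $y=Wx$. The estimates in this step hold simultaneously for all $x$. By (6),
$$e_v^\top(\partial_aW)x+m_ve_v^\top\delta_ay=-(W^\circ e_v)^\top\delta_ay-((\partial_aW)e_v)^\top\delta_ay.$$
By (5), the squares of the first term on the right have sum $\prec\theta^2\sum_ly_l^2\alpha_{lv}$. The square of the second term is at most
$$\|\delta_a\|_F^2\sum_ly_l^2\|\Pi_l(\partial_aW)e_v\|^2.$$
By (10), the squares of the right side therefore have sum $\prec\theta^2(\omega^2\|x\|^2+y_v^2)$.

Applying (5) to $e_v^\top\delta_ay$ now gives
$$\sum_a\big(e_v^\top(\partial_aW)x\big)^2\prec\theta^2\big(\omega^2\|x\|^2+\|\Pi_vWx\|^2\big).\tag{11}$$
If $x_v=0$, then $y_v=(W^\circ x)_v$ and
$$e_v^\top(\partial_aT)x=e_v^\top(\partial_aW)x+m_ve_v^\top\delta_ay-m_ve_v^\top\delta_aW^\circ x.$$
Applying (5) to the last term gives
$$\sum_a\big(e_v^\top(\partial_aT)x\big)^2\prec\theta^2\big(\omega^2\|x\|^2+\|\Pi_vW^\circ x\|^2\big).\tag{12}$$
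Take $x=e_j$ with $j\ne v$. Since $\mathbb ET=0$, (10) and Lemma 1 yield $T_{vj}\prec\omega\theta$.

Starting from $\tau=1$, a bounded number of iterations of $\tau\mapsto\sqrt{\eta\tau}$ reaches a value at most $\zeta$. Hence $T_{ij}\prec\zeta\theta$, and (11) and (12) hold with $\zeta$ in place of $\omega$.

*Step 4: Operator norm.* Fix $v$, and replace row and column $v$ of $\Theta$ by those of $I$. The resulting matrix satisfies the hypotheses of the lemma, and its inverse is
$$W'=W-w_vw_v^\top/W_{vv}+e_ve_v^\top.$$
Let $x$ be supported on $N[v]\setminus\{v\}$, so that $(W'x)_v=0$. Apply (11) to $W'$ at every vertex of $N[v]$ and sum using (9). This gives
$$\sum_a\|\Pi_v(\partial_aW')x\|^2\prec\theta^2(\Delta\zeta^2+\mu)\|x\|^2\lesssim\zeta^2\|x\|^2.$$
Since $(\partial_aW')e_v=0$, Lemma 1(a) yields $\|\Pi_v(W'-\mathbb EW')\Pi_v\|\prec\zeta$. The matrix $\mathbb EW'$ is diagonal, and Step 1 gives $\mathbb EW'_{ll}-m_l\prec\theta^2$ for $l\ne v$. Consequently, for all such $x$,
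$$\|\Pi_vW^\circ x\|\prec\zeta\|x\|+|w_v^\top x|.\tag{13}$$

Put $W_{\mathcal G}=P(W)-D$. For a unit vector $z$, let $z^{(v)}$ be its restriction to $N[v]\setminus\{v\}$. Then $\sum_v\|z^{(v)}\|^2\le\Delta$ and $(W_{\mathcal G}z)_v=w_v^\top z^{(v)}$.

Summing (11) over $v$ with $x=z^{(v)}$ gives $\sum_a\|(\partial_aW_{\mathcal G})z\|^2\prec1$, uniformly in $z$. Thus $\|W_{\mathcal G}\|\prec1$ by Lemma 1(a). Summing (12) in the same way and using (13) gives
$$\sum_a\|(\partial_aP(T))z\|^2\prec\theta^2\big(\Delta\zeta^2+\|W_{\mathcal G}\|^2\big)\prec\zeta^2.$$
Lemma 1(a) completes the proof of (a).

*Step 5: Normalization.* The off-diagonal part of $\Theta$ is $M^{-1}(P(T)-W_{\mathcal G})M^{-1}$, and $\|D-M\|\prec\theta$. Hence the off-diagonal part of $\tilde\Theta=D^{1/2}\Theta D^{1/2}$ is $-\tilde X+E$, with $\|E\|\prec\zeta$ and $E_{ij}\prec\zeta\theta$.

The inverse of $\tilde\Theta$ has unit diagonal and equals $\tilde X$ on the edges, so
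$$\tilde\Theta_{ii}=1+\sum_j\tilde X_{ij}^2-\sum_jE_{ij}\tilde X_{ij}.$$
The last sum is $\prec\Delta\theta^2\zeta\lesssim\zeta$. This proves (b) for $H$. Finally, $A(\tilde X)-H(\tilde X)$ has off-diagonal entries $\prec\theta^3$ and absolute row sums $\prec\theta$, which proves (b) for $A$. ∎

The next lemma supplies the bound on $\|\partial\Theta\|_{\mathcal B}$ when $\Theta$ is the inverse of a completion.

**Lemma 3.** *Let $\Theta\in\mathcal S$ be $K$-conditioned, and let $X_a\in\mathcal S$ satisfy $\|X\|_{\mathcal B}\le b$. Suppose that $b+b^2\sqrt\Delta$ is sufficiently small in terms of $K$. Then there are $2K$-conditioned matrices $\Theta+\delta_a\in\mathcal S$ such that*
$$P((\Theta+\delta_a)^{-1})=P(\Theta^{-1})+X_a,\qquad \|\delta_a\|_F\lesssim b,\qquad \|\delta\|_{\mathcal B}\lesssim b+b^2\sqrt\Delta.$$

*Proof.* Put $W=\Theta^{-1}$. Minimize $f(\delta)=-\log\det(\Theta+\delta)+\langle W+X_a,\delta\rangle$ over $\delta\in\mathcal S$ with $\|\delta\|_F\le1/(2K)$. On this ball,
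$$f(\delta)-f(0)\ge-b\|\delta\|_F+\|\delta\|_F^2/(8K^2).$$
The minimizer thus has $\|\delta_a\|_F\le8K^2b$. It lies in the interior, and stationarity is the required equation.

Let $J$ be the inverse of the self-adjoint map $\Gamma\mapsto P(W\Gamma W)$ on $\mathcal S$. Its norm is at most $K^2$. With $W^a=(\Theta+\delta_a)^{-1}$, identity (6) gives $\delta_a=\beta_a+\rho_a$, where
$$\beta_a=-JX_a,\qquad \rho_a=JP(W\delta_aW^a\delta_aW).$$
Thus $\|\beta\|_{\mathcal B}\lesssim b$ and $\|\rho_a\|_F\lesssim b^2$.

For $\Gamma\in\mathcal S$, put $\Gamma'=W(J\Gamma)W$. Expanding
$$\delta_aW^a\delta_a=\beta_aW^a\delta_a+\rho_aW^a\beta_a+\rho_aW^a\rho_a,$$
we find
$$|\langle\Gamma,\rho_a\rangle|=|\mathrm{trace}(\Gamma'\delta_aW^a\delta_a)|\lesssim b\|\beta_a\Gamma'\|_F+b^2\|\rho_a\Gamma'\|_F.$$
Applying (5) to each column of $\Gamma'$ gives $\|\rho\|_{\mathcal B}\lesssim b^2\sqrt\Delta\,(1+\|\rho\|_{\mathcal B})$. Since $b^2\sqrt\Delta$ is small, $\|\rho\|_{\mathcal B}\lesssim b^2\sqrt\Delta$. ∎

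**Lemma 4.** *Put $K_0=5/(1-\sqrt c)^2$. W.o.p., $H(tR)$ is $K_0$-conditioned for every $t\in[0,1]$. In particular, $\|R\|\lesssim1$.*

*Proof.* Consider a symmetric matrix $X=X_0+\sum_a\sigma_aX_a$ with independent uniform signs. Assume that $\|\sum_aX_a^2\|\le1$ and $\|(X_a)\|_{\mathcal B}\le b\le1$. The sharp matrix concentration theorem of [23, Section 2.3], combined with Lehner's formula [24] evaluated at a multiple of the identity, gives
$$\mathrm{eig}_{\max}(X)\le\mathrm{eig}_{\max}\Big(x^{-1}I+X_0+x\sum_aX_a^2\Big)+Cb^{1/3}u$$
with probability at least $1-2de^{-u}$, for all $x>0$ and $u\ge\log d$.

Apply this to $X=I-H(tR)$. Here $b\le\sqrt2\,\theta$, and $\sum_aX_a^2=-X_0$ is diagonal with entries in $[0,c]$. The choice $x=c^{-1/2}$ gives $\mathrm{eig}_{\min}(H(tR))\ge(1-\sqrt c)^2-o(1)$. Applying the bound to $-X$ with $x=1$ gives $\mathrm{eig}_{\max}(H(tR))\le4+o(1)$. A union bound over a polynomially fine grid in $t$ completes the proof. ∎

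**Lemma 5.** *Let $X\in\mathcal S$ be sign-symmetric with $\|\partial X\|_{\mathcal B}\prec\theta$. Suppose that $\|X-R'\|\to0$ in probability, where $R'$ has zero diagonal and satisfies the conclusions of Lemma 4. Then w.o.p. $I+X$ has a maximum-determinant completion, and Lemma 2 applies to its inverse.*

*Proof.* Put $K=4K_0$. Let $\Theta_t$ be the inverse of the maximum-determinant completion of $I+tX$, and set
$$\psi_t=\max\{\mathrm{eig}_{\max}(\Theta_t)-K,\ K^{-1}-\mathrm{eig}_{\min}(\Theta_t)\}.$$
Set $\psi_t=\infty$ if no such completion exists. Let $t=t(d)$ be the largest multiple of $1/d$ in $[0,1]$ with $\mathbb P(\psi_t\le0)\ge1/2$. It exists because $\Theta_0=I$.

We first strengthen this probability bound. Let $f=\min\{(\psi_t)_+,1/(2K)\}$, so that $\mathbb Ef\le1/(4K)$. W.o.p., $\|\partial X\|_{\mathcal B}$ is small enough for Lemma 3.

On that event, suppose that $f>f^a$ for some $a$. Then $\Theta_t^a$ exists and is $2K$-conditioned. Lemma 3 applied at $\Theta^a_t$ shows that $\Theta_t$ exists and is $4K$-conditioned. Applied at $\Theta_t$, it gives $\|\partial\Theta_t\|_{\mathcal B}\prec\theta$. If $z$ is a unit eigenvector of $\Theta_t$ attaining $\psi_t$, then
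$$(f-f^a)_+\le|z^\top(\partial_a\Theta_t)z|\qquad\text{for every }a.$$
Thus $\sum_a(f-f^a)_+^2\prec\theta^2$. This bound is trivial when no $a$ has $f>f^a$.

Lemma 1(c) now gives $f<1/(2K)$ w.o.p. Hence $\Theta_t$ is $2K$-conditioned w.o.p. It is sign-symmetric by uniqueness of the completion, and $\|\partial\Theta_t\|_{\mathcal B}\prec\theta$ by Lemma 3. So Lemma 2 applies to $\Theta_t$.

In Lemma 2(b), both $\|D-I\|$ and $\|\tilde X-tR'\|$ tend to zero in probability. Therefore $\|\Theta_t-H(tR')\|\to0$ in probability, and $\Theta_t$ is $2K_0$-conditioned with probability tending to one.

Since $\|X/d\|_F\le\|X\|/\sqrt d$, Lemma 3 then shows that $\mathbb P(\psi_{t+1/d}\le0)\to1$. The maximality of $t$ forces $t=1$ for large $d$. ∎

**Proof of Theorem 1.** The matrices $\partial_aR$ have disjoint supports, so $\|\partial R\|_{\mathcal B}\le3\theta$. Apply Lemma 5 with $X=R'=R$. Since $W$ has unit diagonal, Lemma 2 gives (2).

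Under (3), every edge has $|A(R)_{ij}|\ge r_{ij}>\gamma$, so $(W^{-1})_{ij}$ has sign $-\sigma_{ij}$. The matrix $D^{1/2}WD^{1/2}$ equals $\Sigma$ on the diagonal and $\Sigma-\lambda\sigma$ on the edges. On a non-edge, it differs from $\Sigma$ by at most
$$\gamma\sqrt{\Sigma_{ii}\Sigma_{jj}}+|\Sigma_{ij}|<\lambda.$$
These are the conditions (1). ∎

Two further lemmas are needed for sampled data.

**Lemma 6.** *In model (4), there are deterministic numbers $m_i=1+o(1)$, uniformly in $i$, such that $(\Sigma_*)_{ij}-m_im_jR_{ij}\prec\zeta\theta$ for $i\ne j$. Moreover, $\|P(\Sigma_*)-I-R\|\to0$ in probability.*

*Proof.* By Lemma 4, Lemma 2 applies to $\Theta=H(tR)$ for every multiple $t$ of $1/d$ in $[0,1]$. Put $v_i=W_{ii}$. Substitute $W_{ij}=tm_im_jR_{ij}+T_{ij}$ into $(\Theta W)_{ii}=1$ and use $v_i-m_i\prec\theta$. W.o.p., uniformly in $i$ and $t$,
$$v_i-1=t^2v_i\sum_jr_{ij}^2(v_j-1)+o(1).$$
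Thus $h(t)=\max_i|v_i-1|$ satisfies $h\le c(1+h)h+o(1)$. For large $d$, this excludes any fixed compact subinterval of $(0,(1-c)/c)$.

We have $h(0)=0$, and $h$ changes by $O(1/d)$ between grid points. Hence $h(1)=o(1)$, so $m_i=1+o(1)$ at $t=1$. Both claims now follow from Lemma 2(a) and $\|R\|\lesssim1$. ∎

**Lemma 7.** *If $\theta^{-2}\log d\le n\le d^{O(1)}$, then $\|\partial P(\Sigma)\|_{\mathcal B}\prec\theta$, and $\|P(\Sigma-\Sigma_*)\|\to0$ in probability.*

*Proof.* Write $\Sigma=Y^\top Y$ with $Y=Z\Sigma_*^{1/2}/\sqrt n$, where $Z$ is an $n\times d$ standard Gaussian matrix. The independent variables are the signs and the entries of $Z$. Use the representation
$$\Sigma_*^{1/2}=\int_0^\infty Q_u\,\nu(du),\qquad Q_u=(\Sigma_*^{-1}+uI)^{-1},\qquad \nu(du)=\frac{du}{\pi\sqrt u}.$$
Put $Y_u=ZQ_u/\sqrt n$, $y_u=\max_v\|Y_u\Pi_v\|$ and $\bar y=\int y_u\,\nu(du)$.

Given the signs, the standard Gaussian norm bound gives
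$$\mathbb P\big(\|ZQ_u\Pi_v\|>\|Q_u\|(\sqrt n+\sqrt\Delta+x)\big)\le e^{-x^2/2}.$$
Since $n\gg\Delta+\log d$, the $L^q$ norm of $y_u$ is $\lesssim\|Q_u\|$ for $q\le n$. By Minkowski's inequality, $\mathbb E\bar y\lesssim1$ and $\bar y\prec1$. Considering one column at a time also gives, for all matrices $\Gamma$ and $U$,
$$\|YP(\Gamma)\|_F\le\bar y\|P(\Gamma)\|_F,\qquad \|P(Y_u^\top U)\|_F\le y_u\|U\|_F.\tag{14}$$

For $\Gamma\in\mathcal S$,
$$\langle\Gamma,\partial_a\Sigma\rangle=2\langle Y\Gamma,\partial_aY\rangle+\langle(\partial_aY)\Gamma,\partial_aY\rangle.$$
The first claim therefore follows from
$$\|\partial Y\|_{\mathcal B}\prec\theta,\qquad \sum_a\|(\partial_aY)\Gamma\|_F^2\prec\|\Gamma\|_F^2.\tag{15}$$
We check (15) separately for the two kinds of variables.

Resampling $Z_{li}$ changes $Y$ by $g_{li}n^{-1/2}e_le_i^\top\Sigma_*^{1/2}$, where $g_{li}\prec1$. Both bounds follow because $n^{-1/2}\le\theta$.

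Resampling the sign of an edge $a$ changes $\Sigma_*^{-1}$ by $E_a=-\partial_aR$. By (6),
$$\partial_aY=-\int Y_uC_{a,u}Q_u\,\nu(du),\qquad C_{a,u}=E_a-E_aQ_u^aE_a.$$
The matrix $C_{a,u}$ is supported on the $2\times2$ block of that edge. Its off-diagonal entries are $O(\theta)$ and its diagonal entries are $O(\theta^2)$. Hence $\|(C_{a,u})_a\|_{\mathcal B}\lesssim\theta+\theta^2\sqrt\Delta\lesssim\theta$.

The first bound in (15) follows from Minkowski's inequality, (14) and
$$\langle U,Y_uC_{a,u}Q_u\rangle=\langle P(Y_u^\top UQ_u),C_{a,u}\rangle.$$
The second follows from Minkowski's inequality, (5) and $\|Y_uC_{a,u}Q_u\Gamma\|_F\le y_u\|C_{a,u}Q_u\Gamma\|_F$.

For the second claim, condition on the signs and let $Y'$ be an independent copy of $Y$. Jensen's inequality and the rotation $(Y\pm Y')/\sqrt2$ give
$$\mathbb E\|P(\Sigma-\Sigma_*)\|\le\mathbb E\|P(Y^\top Y-Y'^\top Y')\|\le2\,\mathbb E\|P(Y^\top Y')\|.$$
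Given $Y$, the last matrix is centered Gaussian. By (14), its covariance is dominated by that of $\bar y\sqrt{K_0/n}\,P(\Xi)$, where $\Xi$ has independent standard Gaussian entries. Covariance domination implies domination of expected norms, and $\mathbb E\|P(\Xi)\|\lesssim\sqrt\Delta+\sqrt{\log d}$ by [25]. Thus
$$\mathbb E\|P(\Sigma-\Sigma_*)\|\lesssim\sqrt{(\Delta+\log d)/n}\to0.\qquad\blacksquare$$

**Proof of Theorem 2.** First take $\sigma'=\sigma$. Put
$$X=P(\Sigma)-I-\lambda\sigma,\qquad R'=R-\lambda\sigma.$$
For a diagonal sign matrix $U$, the map $(\sigma,Z)\mapsto(U\sigma U,ZU)$ preserves the law and sends $X$ to $UXU$. Thus $X$ is sign-symmetric.

The weights of $R'$ are $r_{ij}-\lambda\in[0,r_{ij}]$, so Lemma 4 applies to $R'$. Lemmas 6 and 7 verify the remaining hypotheses of Lemma 5. Therefore, w.o.p., $P(\Sigma)-\lambda\sigma$ has a maximum-determinant completion $W=\Theta^{-1}$ with $|T_{ij}|\le\gamma$ for all $i,j$.

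By (1) and the uniqueness in Definition 2, the GL returns $\sigma$ if and only if
$$-\sigma_{ij}\Theta_{ij}>0\ \text{ on all edges},\qquad |W_{ij}-\Sigma_{ij}|\le\lambda\ \text{ on all non-edges}.\tag{16}$$
On edges,
$$-m_im_j\sigma_{ij}\Theta_{ij}=\sigma_{ij}\Sigma_{ij}-\lambda-\sigma_{ij}T_{ij},$$
and on non-edges $W_{ij}=T_{ij}$. Hence (16) holds if $\mathrm{mar}(\sigma)>\gamma$ and fails if $\mathrm{mar}(\sigma)<-\gamma$. In the first case $S^{\rm opt}=\Theta$ and $\tilde X=\tilde\Sigma^{\rm res}$, so Lemma 2(b) gives the norm bound.

For general $\sigma'$, put $L=(\log d)^{C_0}$. Fix a set of at most $L$ pairs and a subset of it. Define $\sigma'$ using fresh independent uniform signs on the subset, zero on the rest of the set, and $\sigma$ elsewhere. Let $P'$ be the projection associated with the support of $\sigma'$.

For that support and for its union with $\mathcal G$, the parameters $\Delta$ and $\mu$ increase by at most $2L$. This changes $\eta$ only by a polylogarithmic factor. The matrix $X'=P'(\Sigma)-I-\lambda\sigma'$ is sign-symmetric, and Lemma 7 applied to the union graph gives $\|\partial X'\|_{\mathcal B}\prec\theta$.

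Moreover, $X'-X$ has at most $2L$ nonzero entries. Each is $\prec\theta$, by Lemma 6 and Bernstein's inequality. Thus $\|X'-R'\|\to0$ in probability, and the preceding argument proves both statements for $\sigma'$ w.o.p.

This holds along every sequence of choices of the two sets, and hence uniformly over them. Conditioning on the fresh signs multiplies the failure probability by at most $2^L$. A union bound over the $\exp(O(L\log d))$ possibilities completes the proof. ∎

**Lemma 8.** *Condition on a signed graph for which $\Sigma_*$ has diagonal entries $1+o(1)$ and off-diagonal entries $o(1)$, uniformly. Let $n\ge\theta^{-2}$. Let $\mathcal I$ be a set of at least $d$ unordered pairs of distinct vertices, with fixed signs $s_f$. Then, in probability,*
$$\max_{f\in\mathcal I}s_f(\Sigma-\Sigma_*)_f=(1+o(1))\sqrt{2\log|\mathcal I|/n}.$$

*Proof.* The variables $\sqrt n\,s_f(\Sigma-\Sigma_*)_f$ are normalized sums of independent terms. These terms are uniformly subexponential and have variance $1+o(1)$. By [26, Proposition 2.1], the distribution function of the maximum differs from that of its Gaussian counterpart by
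$$O\big((\log^7(dn)/n)^{1/6}\big)=o(1).$$
Up to sign, the covariance of the coordinates $ij$ and $lm$ is $(\Sigma_*)_{il}(\Sigma_*)_{jm}+(\Sigma_*)_{im}(\Sigma_*)_{jl}$. This is $o(1)$ for distinct pairs. The Gaussian maximum is therefore $(1+o(1))\sqrt{2\log|\mathcal I|}$. The upper bound is a union bound, and the lower bound is Slepian's comparison with equicorrelated variables. ∎

**Proof of Corollary 1.** Use Theorem 2 and Lemma 6 with $1/4$ in place of $\varepsilon$. Their error terms are then at most $\eta^{3/4}\theta=o(r_{\min})$.

Apply Lemma 8 to the edges and to all pairs. With probability tending to one,
$$\min_{\text{edges}}\sigma_{ij}\Sigma_{ij}\ge r_{\min}-\sqrt{\frac{2\log k}{n}}-o(r_{\min}),\qquad \max_{\text{non-edges}}|\Sigma_{ij}|\le2\sqrt{\frac{\log d}{n}}+o(r_{\min}).$$
The two square-root terms are at most $(r_{\min}-\lambda_*)/\sqrt{1+\varepsilon}$ and $\lambda_*/\sqrt{1+\varepsilon}$, respectively. Since $d\le k\le d^2$, both $\lambda_*$ and $r_{\min}-\lambda_*$ exceed $0.4\,r_{\min}$. Hence $\mathrm{mar}(\sigma)$ is at least a positive constant times $r_{\min}$, and Theorem 2 applies. ∎

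**Proof of Theorem 3.** By Chernoff bounds, with probability tending to one,
$$\Delta\le(1+o(1))\,2k/d+\log^2d,\qquad \mu\lesssim k^2/d^3+\log d.$$
Then $\Delta r^2\le c+o(1)$ and $\eta^2\lesssim k/d^2+r^2\log d$. The three conditions hold with $(1+c)/2$ in place of $c$, so the proof of Corollary 1 gives the first statement.

For the second statement, we may assume $n=\lfloor(1-\varepsilon)n_*\rfloor$, because an estimator can discard samples. Then $\sqrt{2\log k/n}<0.8\,r$. By Lemmas 6 and 8, $\mathrm{sign}(\Sigma_{ij})=\sigma_{ij}$ on every edge with probability tending to one. An estimator of $\mathcal G$ thus yields an estimator of $\sigma$ with the same success probability up to $o(1)$. It suffices to rule out the latter.

Put $E=\Sigma-\Sigma_*$. By Lemma 8, with probability tending to one there are an edge $e$ and a non-edge $f$ such that
$$-\sigma_eE_e=(1+o(1))\sqrt{2\log k/n},\qquad E_f=(2+o(1))\sqrt{\log d/n}.$$
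Delete $e$ and insert $f$ with a positive sign. The new signed graph has the same prior probability as $\sigma$.

Its precision matrix is $\Sigma_*^{-1}+F$, where $F$ is supported on at most four vertices, $F_e=\sigma_er$, $F_f=-r$, and the diagonal entries are $O(r^2)$. This matrix is positive-definite by Lemma 4. On those vertices, $\Sigma_*=I+o(1)$, and $\max_i|E_{ii}|=o(1)$ in probability. The log-likelihood ratio of the new model to the true one is therefore
$$\begin{aligned}
\frac n2\Big(\log\det(I+\Sigma_*F)-\langle\Sigma,F\rangle\Big)
&=\frac n2\Big(-\langle E,F\rangle-\tfrac12\mathrm{trace}\big((\Sigma_*F)^2\big)+O(r^3)\Big)\\
&=\frac n2\Big(2r(E_f-\sigma_eE_e)-2r^2+o(r^2)\Big)\\
&=nr^2\Big(\sqrt{n_*/n}-1+o(1)\Big).
\end{aligned}$$
This tends to infinity. Hence the posterior probability $\pi(\sigma)$ of the true signed graph tends to zero in probability. For every estimator $\hat\sigma$ and every $x>0$,
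$$\mathbb P(\hat\sigma=\sigma)\le x+\mathbb P(\pi(\sigma)>x).$$
The success probability therefore tends to zero. ∎
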